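\documentclass[12pt,onecolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Much to Give up: The Exact Robustness of $\alpha$-Loss\\ for Simple Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label noise can ruin a linear model trained with a convex loss. Sypherd et al.\ (2023) proposed the quasi-convex $\alpha$-loss as a remedy, and argued that it has an accurate optimum on the four-example dataset of Long and Servedio. We determine the worst-case error of its global optima over \emph{all} datasets. For noise rate $p$ and $1<\alpha<\infty$, the worst-case clean error on separable data is exactly $\min\{1,\rho\}$, where
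\[
\rho=\frac{(p^\alpha+(1-p)^\alpha)^{1/\alpha}-(1-p)}{(p^\alpha+(1-p)^\alpha)^{1/\alpha}-2^{1/\alpha-1}} .
\]
This quantity decays exponentially in $\alpha$, whereas the previous general bound decays as $1/\alpha$. Every optimum is perfect on every separable sample of size $m$ and rank $d$, with $2\le d<m$, if and only if $\rho\le 1/(m-d)$. For large $\alpha$ the optima are exponentially close to scaled separators with the largest number of support vectors. We also find the exact worst-case error on non-separable data, and prove a finite-sample guarantee under Massart noise.
\end{abstract}

\section{INTRODUCTION}

Linear combinations of a few features or weak learners are cheap to evaluate and easy to audit, but they are fragile when labels are noisy. \citet{LS10} exhibited a separable dataset with four examples on which any convex potential, under any positive rate of symmetric label noise, is minimized by a classifier of accuracy $1/2$, once the margin of the dataset is suitably chosen.

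\citet{SSNBS23} address this with the margin-based $\alpha$-loss. This family contains the exponential loss ($\alpha=1/2$), the logistic loss ($\alpha=1$) and the sigmoid loss ($\alpha=\infty$). For $\alpha>1$ it is bounded, so it can ``give up'' on a flipped label. Their main result, Theorem~1, concerns the Long-Servedio dataset with margin $\gamma$ and noise rate $p$. It asserts that for $1<\alpha<\infty$ there is an optimum with perfect clean accuracy, located at $\theta_1=\mathcal{O}(\alpha\gamma^{-1}\ln(p^{-1}-1))$ and $\theta_2=0$.

That statement is about one optimum on one dataset, and the dataset was built to attack other losses. It leaves open whether an attack aimed at the $\alpha$-loss would succeed, and how large $\alpha$ has to be. We answer both questions exactly, in terms of the ratio $\rho$ in the abstract.

\begin{enumerate}
\item Theorem~\ref{thm:main} covers every global optimum on every separable sample of size $m$ and rank $d$. If $\alpha\ge\alpha_0:=\ln 2/\ln(2-2p)$, the largest possible number of mistakes is exactly $\lceil (m-d)\rho\rceil-1$. If $1<\alpha<\alpha_0$, all but $d$ examples can be misclassified.
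\item Theorem~\ref{thm:location} locates the optima on an arbitrary separable sample for large $\alpha$. On the Long-Servedio dataset it recovers the formula of \citet{SSNBS23} with an exponentially small remainder. Proposition~\ref{prop:ls} shows that some remainder and some lower bound on $\alpha$ are both necessary, which corrects their statement.
\item Theorem~\ref{thm:dist} drops separability. It gives the exact worst-case error, for every $\alpha$ and $p$, as a function of the error of the best linear classifier.
\item Theorem~\ref{thm:sample} shows that the bound $\rho$ persists, with leading constant one, when the learner sees a finite sample and each label is flipped with its own probability, at most $p$.
\end{enumerate}

\subsection{Related Work}

\textbf{Convex and Non-Convex Losses}
\citet{BLSS12} study the worst-case error of linear predictors that minimize a convex surrogate. We ask the same kind of question for a non-convex family under noise. If $\tilde l(z)+\tilde l(-z)$ is constant, as for the sigmoid loss, symmetric noise does not change the set of minimizers \citep{GMS15,RMW15}, although the minimizers need not be accurate \citep{LS22}. No finite $\alpha$ has this symmetry. On the other hand, the sigmoid risk has no minimizer on separable data, while every finite $\alpha>1$ has one on every finite noisy sample.

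\textbf{$\alpha$-loss}
\citet{SDC22} prove that the $\alpha$-loss is classification-calibrated and compute its pointwise minimizer and minimum conditional risk, both of which we use. For $\alpha>1$ it coincides with the binary generalized cross entropy of \citet{ZS18}. Their bound is the best distribution-free guarantee that we know for finite $\alpha$, and the inequality behind it remains the one quoted in recent work \citep{BMPL26}. For two classes, they show that noise raises the clean risk of the minimizer by at most $\frac{\alpha}{\alpha-1}\cdot\frac{p(2^{1/\alpha}-1)}{1-2p}$. On separable data, Markov's inequality then bounds the clean error by
\begin{equation}\label{eq:zs}
\frac{p\,(2^{1/\alpha}-1)}{(1-2p)(1-2^{1/\alpha-1})}=\Theta(1/\alpha)\qquad(\alpha\to\infty).
\end{equation}
We replace this by the exact value, which is exponentially smaller. Our upper bounds use the pointwise calibration argument of \citet{BJM06}, and compare with a scaled-up classifier as \citet{GMS15} do for non-uniform noise. Our lower bounds build on the idea of \citet{LS10} of mixing examples of very different lengths.

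\textbf{Robust Boosting}
Non-convex boosters have been evaluated empirically on the Long-Servedio data \citep{F09,CEF14}. Other remedies enlarge the model class \citep{MNW22} or replace the potential by a minimax problem \citep{MA25}. Halfspaces can also be learned under Massart noise by polynomial-time algorithms that do not minimize a single surrogate \citep{DGT19}. Our subject is the quality of the optima of the $\alpha$-loss. We do not claim an efficient algorithm for finding them in general.

\section{PRELIMINARIES}

\subsection{Margin-Based $\alpha$-loss}

Throughout, $1<\alpha<\infty$ and $0<p<1/2$. Let $\sigma(z):=1/(1+e^{-z})$ and
\[
q:=1-p,\qquad N:=q/p,\qquad \beta:=1-1/\alpha,\qquad z^*:=\alpha\ln N,\qquad M:=(p^\alpha+q^\alpha)^{1/\alpha}.
\]

\begin{definition}[\citealp{SDC22}]
The $\alpha$-loss of a margin $z\in\R$ is $\tilde l^\alpha(z):=(1-\sigma(z)^\beta)/\beta$.
\end{definition}

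An example with clean margin $z$, flipped with probability $p$, has expected loss
\begin{equation}\label{eq:D}
q\,\tilde l^\alpha(z)+p\,\tilde l^\alpha(-z)=\frac{1-M+D(z)}{\beta},\qquad D(z):=M-q\,\sigma(z)^\beta-p\,\sigma(-z)^\beta .
\end{equation}
We call $D(z)$ the \emph{cost} of the margin $z$. Our results depend on three of its values and on one ratio:
\[
\delta_+:=D(+\infty)=M-q,\qquad \delta_0:=D(0)=M-2^{-\beta},\qquad \delta_-:=D(-\infty)=M-p,\qquad \rho:=\frac{\delta_+}{\delta_0}.
\]

\begin{lemma}\label{lem:shape}
\begin{enumerate}[label=(\roman*)]
\item We have $D(z^*)=0$, $D'<0$ on $(-\infty,z^*)$, and $D'>0$ on $(z^*,\infty)$. Hence $D\ge\delta_0>0$ on $(-\infty,0]$, $D<\delta_+$ on $[z^*,\infty)$, and $0\le D<\delta_-$ on $\R$.
\item We have $\rho\le1$ if and only if $\alpha\ge\alpha_0:=\ln2/\ln(2q)$. On $[\alpha_0,\infty)$ the ratio $\rho$ is strictly decreasing in $\alpha$, and
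\[
\rho\sim\frac{2q}{1-2p}\cdot\frac{N^{-\alpha}}{\alpha}\qquad(\alpha\to\infty).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. A mistake costs at least $\delta_0$, while a correct but overconfident prediction costs less than $\delta_+$. Thus $\rho$ is the rate at which the loss trades overconfidence for mistakes.

\subsection{Boosting Setup}

As in \citet{LS10}, the booster minimizes its risk over all linear combinations of a finite set of weak learners. We identify an instance with the vector $x\in\R^d$ of their outputs. For a clean distribution $P$ of $(X,Y)\in\R^d\times\{-1,+1\}$, the noisy $\alpha$-risk and the clean error of $\theta\in\R^d$ are
\begin{align*}
R_\alpha^p(\theta)&:=\E\big[q\,\tilde l^\alpha(\ip{YX}{\theta})+p\,\tilde l^\alpha(-\ip{YX}{\theta})\big],\\
\err(\theta)&:=\Prob[\ip{YX}{\theta}<0]+\tfrac12\Prob[\ip{YX}{\theta}=0].
\end{align*}
An \emph{optimum} is a global minimizer of $R^p_\alpha$. One exists whenever $P$ has finite support (Lemma~\ref{lem:exist}). We call $P$ \emph{separable} if some $w$ has $\ip{YX}{w}>0$ almost surely.

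A sample $\mathcal S=\{(x^i,y^i):i\in[m]\}$ is a multiset, which we identify with its uniform distribution. Write $a_i:=y^ix^i$. By \eqref{eq:D}, its optima are the minimizers of the total cost
\[
F(\theta):=\sum_{i=1}^m D(\ip{a_i}{\theta}).
\]
Restricting to the span of the sample, we always assume that the $a_i$ span $\R^d$, so $d$ is the \emph{rank} of $\mathcal S$. A \emph{mistake} of $\theta$ is an index $i$ with $\ip{a_i}{\theta}\le0$, and $\theta$ is \emph{perfect} if it has none.

\section{ROBUSTNESS FOR BOOSTING}

\subsection{Robustness on Every Separable Sample}

\begin{theorem}\label{thm:main}
Let $2\le d<m$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\ge\alpha_0$, then on every separable sample of size $m$ and rank $d$, every optimum makes at most
\[
\big\lceil (m-d)\,\rho\big\rceil-1
\]
mistakes. On some such sample, every optimum gives exactly this many examples a negative margin.
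\item If $1<\alpha<\alpha_0$, then on some such sample every optimum gives $m-d$ examples a negative margin.
\end{enumerate}
In particular, all optima on all such samples are perfect if and only if $\rho\le1/(m-d)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The margin of the data plays no role. By Lemma~\ref{lem:shape}, for fixed $p$ and $m-d\to\infty$, the least $\alpha$ that guarantees perfect recovery is
\[
\frac{\ln(m-d)-\ln\ln(m-d)}{\ln N}+\mathcal{O}(1).
\]
Part (b) shows that quasi-convexity alone gives no protection. Worst-case robustness begins at $\alpha_0$, which is strictly larger than the point $\alpha=1$ where convexity ends.

We next locate the optima. For a separable sample, let
\[
Q:=\{w\in\R^d:\ip{a_i}{w}\ge1\text{ for all }i\in[m]\}.
\]
The \emph{support vectors} of $w\in Q$ are the examples with $\ip{a_i}{w}=1$, counted with multiplicity. Let $s$ be their largest possible number, and let $W$ be the set of $w\in Q$ attaining it. This is a finite set of vertices of $Q$ (Lemma~\ref{lem:vertex}).

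\begin{theorem}\label{thm:location}
Fix $p$ and a separable sample $\mathcal S$. There are $C,c>0$ such that, for all sufficiently large $\alpha$, every optimum $\hat\theta$ satisfies
\[
\min_{w\in W}\big\|\hat\theta-\alpha\ln(p^{-1}-1)\,w\big\|_2\le Ce^{-c\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:location}. Intuitively, every margin well above $z^*$ costs about $\delta_+$, so the loss puts as many examples as it can at $z^*$. This differs from logistic regression on clean separable data, where gradient descent selects the direction of the shortest vector of $Q$ \citep{SHNGS18}. If $W$ has several elements, the theorem does not say which is selected.

\subsection{Robustness on the Long-Servedio Dataset}

For $0<\gamma<1/6$, the Long-Servedio dataset has four positive examples: $(1,0)$, two ``penalizers'' at $(\gamma,-\gamma)$, and a ``puller'' at $(\gamma,5\gamma)$.

\begin{prop}\label{prop:ls}
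Fix $p$. The following hold on the Long-Servedio dataset.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\ge\alpha_0$, every optimum is perfect, for every $\gamma$. So is every iterate after the initial one of a descent method that starts at $0$ with an exact line search along the steepest coordinate.
\item For fixed $\gamma$ and large $\alpha$, every optimum is within $Ce^{-c\alpha}$ of $(\alpha\gamma^{-1}\ln(p^{-1}-1),0)$. However, no stationary point has $\theta_2=0$, for any $\alpha$ and $\gamma$.
\item For each $\alpha$ and all sufficiently small $\gamma$, there is a perfect local minimizer, and also a local minimizer of accuracy $1/2$.
\item For each sufficiently small $\gamma$ and all $\alpha>1$ sufficiently close to $1$, no stationary point is perfect.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:ls}. By (b) and (d), Theorem~1 of \citet{SSNBS23} needs amending. Its proof solves only the first of the two stationarity equations \eqref{eq:stat}. Parts (a) and (b) show that its message holds for every global optimum once $\alpha$ is large enough. In particular, (a) covers their simulation with $p=1/3$ and $\alpha=3$, where $\alpha_0\approx2.41$. Part (c) shows that Theorem~\ref{thm:main} cannot be extended to local minimizers.

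\section{ROBUSTNESS FOR LINEAR MODELS}

We now allow an arbitrary clean distribution $P$, and write $\nu(P):=\inf_\theta\err(\theta)$. We also consider \emph{Massart noise} \citep{MN06}, in which the label is flipped with a probability $\eta(X,Y)\in[0,p]$. The noisy $\alpha$-risk is then $\E[\tilde l^\alpha(\ip{\tilde YX}{\theta})]$, where $\tilde Y$ is the observed label.

\begin{theorem}\label{thm:dist}
Let $d\ge2$ and $0\le\nu<1/2$. The supremum of $\err(\hat\theta)$, over all $P$ with $\nu(P)=\nu$ and all optima $\hat\theta$, equals
\[
\mathcal E:=\min\Big\{1-\nu,\ \rho+\frac{(1-2p)\,\nu}{\delta_0}\Big\}.
\]
More precisely, $\mathcal E>\nu$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\nu(P)=\nu$ and $R^p_\alpha(\theta)\le\inf R^p_\alpha+\xi$, then $\err(\theta)\le\mathcal E+\xi/\delta_0$. Under Massart noise, a $\theta$ whose noisy $\alpha$-risk is within $\xi$ of the infimum has $\err(\theta)\le\rho+(\nu+\xi)/\delta_0$.
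\item For every $\lambda\in(\nu,\mathcal E)$, there is a finitely supported $P$ with $\nu(P)=\nu$ on which every optimum has error exactly $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dist}. On separable data the worst-case error is therefore $\min\{1,\rho\}$ under both noise models. On non-separable data with symmetric noise, it tends to $\min\{1-\nu,2\nu\}$ as $\alpha\to\infty$.

The distributions in (b) have very small margins. Assuming a constant margin, however, can gain only a constant factor.

\begin{prop}\label{prop:margin}
Fix $p$. For all sufficiently large $\alpha$, there is a distribution on three points of the unit disc, separated by a unit vector with margin $1/9$, on which every optimum has error at least $\rho/5$.
\end{prop}

Finally, suppose that the learner sees $n$ independent draws of $(X,\tilde Y)$ and minimizes the empirical $\alpha$-risk $\frac1n\sum_{i=1}^n\tilde l^\alpha(\ip{\tilde y^ix^i}{\theta})$.

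\begin{theorem}\label{thm:sample}
Let $P$ be separable, let the noise be Massart, and let $\alpha\ge\alpha_0$, $n\ge2$ and $0<\zeta<1$. Put $r:=(d\ln n+\ln(1/\zeta))/n$. With probability at least $1-\zeta$, every $\hat\theta$ whose empirical $\alpha$-risk is within $1/n$ of the infimum satisfies
\[
\err(\hat\theta)\le\rho+C_p\big(\sqrt{\rho\, r}+r\big),
\]
where $C_p$ depends only on $p$.
\end{theorem}

These two results are proved in Appendices~\ref{app:margin} and~\ref{app:sample}. Theorem~\ref{thm:sample} gives a rule for tuning: any $\alpha\ge\max\{\alpha_0,\ln n/\ln N\}$ has $\rho=\mathcal{O}_p(1/n)$, and hence error $\mathcal{O}_p(r)$. The rule needs only an upper bound on the noise rate, and no bound on the norms of $X$ or $\theta$.

\section{NUMERICAL COMPARISON}

Table~\ref{tab} evaluates the two formulas for separable data, with no simulation involved. At $p=0.1$ and $\alpha=5$, the exact value is more than three orders of magnitude below the earlier bound.

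\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$p=0.1$ \ ($\alpha_0\approx1.18$)}&\multicolumn{2}{c}{$p=1/3$ \ ($\alpha_0\approx2.41$)}\\
$\alpha$&Bound \eqref{eq:zs}&Exact&Bound \eqref{eq:zs}&Exact\\
\midrule
2&$0.18$&$2.8\times10^{-2}$&$1$&$1$\\
3&$0.088$&$1.5\times10^{-3}$&$0.70$&$0.42$\\
5&$0.044$&$9.4\times10^{-6}$&$0.35$&$0.043$\\
8&$0.025$&$7.4\times10^{-9}$&$0.20$&$0.0027$\\
\bottomrule
\end{tabular}
\caption{Worst-case clean error on separable data: the bound derived from \citet{ZS18}, capped at $1$, and the exact value $\min\{1,\rho\}$.}
\label{tab}
\end{table}

\section{CONCLUSION}

On separable data, the worst-case robustness of the $\alpha$-loss is governed by the single ratio $\rho$. There is no guarantee up to $\alpha_0$, the error falls exponentially beyond it, and $\alpha$ logarithmic in $m-d$ is necessary and sufficient for perfect recovery. Since bad local minimizers exist for every $\alpha>1$, a natural next question is which assumptions on the data let AdaBoost.$\alpha$ \citep{SSNBS23} reach a near-optimum in the sense of Theorem~\ref{thm:dist}(a).

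\newpage
\begin{appendices}

\section{Auxiliary Results and Proofs}

\subsection{Properties of the Cost}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Using $\sigma'(z)=\sigma(z)\sigma(-z)$ and $\sigma(z)=e^z\sigma(-z)$, we obtain
\begin{equation}\label{eq:Dprime}
D'(z)=\beta q\,\sigma(z)^\beta\sigma(-z)\big(e^{(z-z^*)/\alpha}-1\big),
\end{equation}
which has the sign of $z-z^*$. Since $\sigma(z^*)=q^\alpha/M^\alpha$ and $\sigma(-z^*)=p^\alpha/M^\alpha$, we have $D(z^*)=M-(q^\alpha+p^\alpha)/M^{\alpha-1}=0$. Together with $\delta_-=\delta_++1-2p>\delta_+$, this proves (i).

For (ii), write $1/\rho=1+(q-2^{-\beta})/\delta_+$. The numerator $q-2^{-\beta}$ increases strictly with $\alpha$ and vanishes at $\alpha_0$. The denominator $\delta_+$ is positive and decreasing in $\alpha$, because $M$ is the $\ell_\alpha$ norm of $(p,q)$. Finally, as $\alpha\to\infty$,
\begin{equation}\label{eq:asym}
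\delta_+=q\big((1+N^{-\alpha})^{1/\alpha}-1\big)\sim\frac{qe^{-z^*}}{\alpha},\qquad \delta_0\to\frac{1-2p}{2},\qquad\delta_-\to1-2p,
\end{equation}
and $e^{-z^*}=N^{-\alpha}$.
\end{proof}

\begin{lemma}\label{lem:exist}
If $P$ has finite support, an optimum exists.
\end{lemma}
\begin{proof}
Let the $a_i$ be the values of $YX$ that have positive probability. Take a minimizing sequence $\theta_n$ along which every margin $\ip{a_i}{\theta_n}$ converges in $[-\infty,\infty]$, and let $I$ index the finite limits. Write $\theta_n=\theta_n'+u_n$, with $\theta_n'$ in the span of $\{a_i:i\in I\}$ and $u_n$ orthogonal to it. Then $\theta_n'$ converges to some $\theta'$. If $I$ contains every index, $\theta'$ is an optimum.

Otherwise consider $\theta'+u_n$ for large $n$. Its margins on $I$ equal the limiting ones. Its other margins tend to the same infinite limits as those of $\theta_n$, so by Lemma~\ref{lem:shape}(i) they cost strictly less than those limits do. Its risk is then below the infimum, a contradiction.
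\end{proof}

\begin{lemma}\label{lem:vertex}
For a separable sample of rank $d$, the support vectors of each $w\in W$ span $\R^d$. Hence $s\ge d$ and $W$ is finite.
\end{lemma}
\begin{proof}
The set $Q$ is nonempty by separability. Suppose $u\ne0$ is orthogonal to the support vectors of $w\in W$. Since the sample spans $\R^d$, after changing the sign of $u$ if necessary, some $\ip{a_j}{u}$ is negative. Moving from $w$ along $u$ until a new constraint becomes tight adds a support vector and loses none. This contradicts the definition of $s$. So each $w\in W$ is determined by its set of support vectors.
\end{proof}

\begin{lemma}\label{lem:profile}
Fix $p$ and let $g_\alpha(t):=D(z^*+t)/\delta_+$.
\begin{enumerate}[label=(\roman*)]
\item For each $t$, $g_\alpha(t)\to g(t):=1-(1+t)e^{-t}$ as $\alpha\to\infty$.
\item For each $T>0$ and all large $\alpha$, $g_\alpha(t)\ge e^{-T}t^2/4$ on $[-T,T]$.
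\item There is an absolute constant $C$ such that, for all large $\alpha$, $1-g_\alpha(t)\le Ce^{-t/3}$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:Dprime} and \eqref{eq:asym},
\[
g_\alpha'(t)=c_\alpha\,\sigma(z^*+t)^{1+\beta}\,e^{-t}\,\alpha(e^{t/\alpha}-1),\qquad c_\alpha:=\frac{\beta qe^{-z^*}}{\alpha\delta_+}\to1 .
\]
Thus $g_\alpha'(t)/(te^{-t})\to1$ uniformly on $[-T,T]\setminus\{0\}$. Integrating from $g_\alpha(0)=0$ gives (i) and (ii). For $t\ge0$ and $\alpha\ge2$ we have $\alpha(e^{t/\alpha}-1)\le te^{t/2}$. Since $g_\alpha(\infty)=1$, it follows that $1-g_\alpha(t)\le c_\alpha\int_t^\infty ue^{-u/2}\,du$, which gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For the upper bound, we compare an optimum with a scaled vertex of $Q$. For the lower bound, we build a sample with long ``anchors'' and very short ``victims''. Fitting the anchors misclassifies the victims. Any $\theta$ long enough to affect the victims pays for nearly every anchor and nearly every victim.

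\paragraph{Upper bound.}
Let $\hat\theta$ be an optimum with $k$ mistakes, and let $w\in W$. At $z^*w$, exactly $s$ margins equal $z^*$ and the others exceed it. By Lemma~\ref{lem:shape}(i),
\begin{equation}\label{eq:compare}
k\,\delta_0\le F(\hat\theta)\le F(z^*w)\le(m-s)\,\delta_+,
\end{equation}
and the last inequality is strict unless $s=m$. Since $s\ge d$ and $m>d$, in either case $k<(m-d)\rho$. Equivalently, $k\le\lceil(m-d)\rho\rceil-1$.

\paragraph{Lower bound.}
Let $k:=\lceil(m-d)\rho\rceil-1$ if $\rho\le1$, and $k:=m-d$ if $\rho>1$. If $k=0$ there is nothing more to prove, so assume $k\ge1$. Put $n:=m-d+2-k\ge2$. For $\varepsilon>0$, take the following $m$ examples, all with label $+1$:
\begin{itemize}
\item the anchors $(i,1)$ for $i\in[n]$, in the first two coordinates;
\item the victims $(0,-\varepsilon^j)$ for $j\in[k]$, in the first two coordinates;
\item the last $d-2$ standard basis vectors of $\R^d$.
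\end{itemize}
The sample has rank $d$ and is separated by $(2,-1,1,\dots,1)$. The last $d-2$ examples decouple from the others and have margin $z^*$ at every optimum. We therefore drop them and work in $\R^2$.

Take any sequence $\varepsilon\to0$ and any optima $\theta^\varepsilon$. The vector $(0,z^*)$ gives every anchor zero cost, and gives the victims margins tending to $0$. Hence
\begin{equation}\label{eq:limsup}
\limsup F(\theta^\varepsilon)\le k\,\delta_0 .
\end{equation}

We claim that $\theta^\varepsilon$ is bounded. If not, pass to a subsequence along which $\|\theta^\varepsilon\|\to\infty$ and all margins converge in $[-\infty,\infty]$. Any two anchors are linearly independent, so at most one anchor has a finite limiting margin. Each of the others has limiting cost at least $\delta_+$. The victims have margins $-\varepsilon^j\theta_2^\varepsilon$, so at most one has a limit outside $\{0,\pm\infty\}$. Each of the others has limiting cost at least $\min\{\delta_0,\delta_+\}$. Along this subsequence,
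\[
\liminf F(\theta^\varepsilon)\ge(n-1)\,\delta_++(k-1)\min\{\delta_0,\delta_+\}.
\]
If $\rho\le1$, the right side equals $(m-d)\delta_+>k\delta_0$. If $\rho>1$, it is at least $\delta_++(k-1)\delta_0>k\delta_0$. Both contradict \eqref{eq:limsup}.

Since $\theta^\varepsilon$ is bounded, the total cost of the victims tends to $k\delta_0$. By \eqref{eq:limsup}, every limit point of $\theta^\varepsilon$ gives all anchors zero cost, that is, margin $z^*$. As $n\ge2$, this forces $\theta^\varepsilon\to(0,z^*)$. The sequence and the optima were arbitrary. So for all small $\varepsilon$, every optimum gives the anchors positive margins and has $\theta_2>0$. It therefore gives exactly the $k$ victims negative margins.

The last assertion of the theorem follows, because $k=0$ exactly when $(m-d)\rho\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:location}}\label{app:location}

We first find $s$ margins within a constant of $z^*$, then identify them as the support vectors of some $w\in W$, and finally sharpen the estimate. Constants depend only on $\mathcal S$ and $p$, and $\alpha$ is sufficiently large throughout.

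Let $\hat\theta$ be an optimum and $t_i:=\ip{a_i}{\hat\theta}-z^*$. By \eqref{eq:compare},
\begin{equation}\label{eq:budget}
\sum_{i=1}^m g_\alpha(t_i)\le m-s .
\end{equation}

\paragraph{Step 1.}
Choose $T>0$ with $g(-T)>m$ and $g(T)>1-1/m$. By Lemma~\ref{lem:profile}(i), both inequalities hold for $g_\alpha$. Since $g_\alpha$ is nonnegative and decreasing on $(-\infty,0]$, \eqref{eq:budget} gives $t_i\ge-T$ for all $i$. Let $I:=\{i:t_i\le T\}$. If $|I|\le s-1$, the left side of \eqref{eq:budget} exceeds $(m-s+1)(1-1/m)\ge m-s$. Hence $|I|\ge s$.

\paragraph{Step 2.}
For $J\subseteq[m]$, let $\mu_J$ be the least $\mu\ge0$ for which some $w$ satisfies
\[
|\ip{a_i}{w}-1|\le\mu\quad(i\in J),\qquad \ip{a_i}{w}\ge1\quad(i\notin J).
\]
This is a feasible linear program bounded below, so its minimum is attained. The numbers $\mu_J$ are finitely many and do not depend on $\alpha$. The vector $\hat\theta/z^*$ shows that $\mu_I\le T/z^*$, so $\mu_I=0$ for large $\alpha$. Thus some $w\in Q$ has all of $I$ among its support vectors. Since $|I|\ge s$, we have $w\in W$ and $|I|=s$, and $I$ is exactly the set of support vectors of $w$.

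For $i\in I$ we have $\ip{a_i}{\hat\theta-z^*w}=t_i$. These $a_i$ span $\R^d$ by Lemma~\ref{lem:vertex}, so
\begin{equation}\label{eq:inv}
\|\hat\theta-z^*w\|_2\le C_1\max_{i\in I}|t_i|\le C_1T .
\end{equation}

\paragraph{Step 3.}
Since $W$ is finite, there is a constant $\kappa>0$ with $\ip{a_i}{w}\ge1+\kappa$ for all $i\notin I$. By \eqref{eq:inv}, $t_i\ge\kappa z^*-C_2$ for these $m-s$ indices. Combining \eqref{eq:budget} with Lemma~\ref{lem:profile}(ii) and (iii),
\[
\frac{e^{-T}}{4}\sum_{i\in I}t_i^2\le\sum_{i\in I}g_\alpha(t_i)\le\sum_{i\notin I}\big(1-g_\alpha(t_i)\big)\le C_3e^{-\kappa z^*/3}.
\]
The first inequality in \eqref{eq:inv} now proves the theorem with $c=\kappa\ln N/6$. \qed

\subsection{Proof of Proposition~\ref{prop:ls}}\label{app:ls}

The three distinct margins are $t:=\theta_1$, $u:=\gamma(\theta_1-\theta_2)$ and $v:=\gamma(\theta_1+5\theta_2)$. Any two of them are linear coordinates on $\R^2$, and
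\[
F=D(t)+2D(u)+D(v),\qquad 5u+v=6\gamma t .
\]
Setting both partial derivatives in $\theta$ to zero is equivalent to
\begin{equation}\label{eq:stat}
D'(t)=-6\gamma D'(v),\qquad 2D'(u)=5D'(v).
\end{equation}

\paragraph{(a)}
We have $F(z^*/\gamma,0)=D(z^*/\gamma)<\delta_+\le\delta_0$. Every $\theta$ with $F(\theta)<\delta_0$ is perfect, so every optimum is. Since $\nabla F(0)=D'(0)\,(1+3\gamma,\,3\gamma)$, the steepest coordinate at $0$ is the first. An exact line search along it brings $F$ below $\delta_0$, and a descent method keeps it there.

\paragraph{(b)}
A point of $Q$ with at least three support vectors has $u=1$, and either $t=1$ or $v=1$. If $t=1$ then $v=6\gamma-5<1$, which is infeasible. If $v=1$, the point is $(1/\gamma,0)$. Hence $W=\{(1/\gamma,0)\}$ and Theorem~\ref{thm:location} applies.

If a stationary point had $\theta_2=0$, then $u=v=\gamma t$. The second equation in \eqref{eq:stat} would give $v=z^*$, and the first would then give $t=z^*$. This is impossible because $\gamma\ne1$.

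\paragraph{(c)}
On the box $(u,v)\in[z^*/2,2z^*]^2$, $F$ converges uniformly to $\delta_++2D(u)+D(v)$ as $\gamma\to0$. This limit is minimized only at the interior point $(z^*,z^*)$. So for small $\gamma$, $F$ has a local minimizer in the interior of the box, and it is perfect.

Next let $h(u):=2D(u)+D(-5u)$. Then $h'(0)=-3D'(0)>0$, and
\[
h(-\infty)=2\delta_-+\delta_+=3M-1-p>3M-\tfrac32>3\delta_0=h(0).
\]
Choose $U>0$ with $h(-U)>h(0)$. On the box $(t,u)\in[z^*/2,2z^*]\times[-U,0]$, $F$ converges uniformly to $D(t)+h(u)$, which has no minimizer on the boundary of the box. So for small $\gamma$, $F$ has a local minimizer in the interior. There $t>0$, $u<0$ and $v=6\gamma t-5u>0$, so exactly the two penalizers are misclassified.

\paragraph{(d)}
The last argument also applies to the logistic loss $\tilde l^1(z)=-\ln\sigma(z)$, with $D(z)$ replaced by $q\tilde l^1(z)+p\tilde l^1(-z)$, $z^*=\ln N$ and $h(-\infty)=\infty$. Thus for small $\gamma$ the logistic risk has a stationary point with $u<0$. By strict convexity it has no other. Fix such a $\gamma$.

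Consider a stationary point for some $\alpha>1$. If $v\ge z^*$, then \eqref{eq:stat} gives $u\ge z^*$ and $t\le z^*$, contradicting $5u+v=6\gamma t$. So $v<z^*$, and then \eqref{eq:stat} gives $u<z^*$. Perfect stationary points therefore have $(u,v)\in(0,z^*)^2$. If they existed along a sequence $\alpha\downarrow1$, a subsequence would converge. The derivative $-\sigma'(z)\sigma(z)^{-1/\alpha}$ of the loss is jointly continuous in $(\alpha,z)$, so the limit would be a stationary point of the logistic risk with $u\ge0$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

First, $\delta_++(1-2p)\nu=(1-\nu)\delta_++\nu\delta_->\nu\delta_0$ and $1-\nu>\nu$, so $\mathcal E>\nu$. Hence (a) and (b) together give the value of the supremum.

\paragraph{(a)}
We treat both noise models at once, since symmetric noise is the case $\eta\equiv p$. Let $B$ be the indicator that the label is flipped. With $Z:=\ip{YX}{\theta}$, define
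\begin{equation}\label{eq:f}
f_\theta^+:=(1-B)\big(1-\sigma(Z)^\beta\big),\qquad f_\theta^-:=B\,\sigma(-Z)^\beta,\qquad f_\theta:=f_\theta^+-f_\theta^- .
\end{equation}
Then $f_\theta=\beta\,\tilde l^\alpha(\ip{\tilde YX}{\theta})-B$. So $\E f_\theta$ is $\beta$ times the noisy $\alpha$-risk, minus a constant. The conditional mean of $f_\theta$ given $(X,Y)$ is
\begin{equation}\label{eq:cond}
(1-\eta)\big(1-\sigma(Z)^\beta\big)-\eta\,\sigma(-Z)^\beta .
\end{equation}
This is decreasing in $\eta$ and equals $D(Z)-\delta_+$ at $\eta=p$. By Lemma~\ref{lem:shape}(i),
\begin{equation}\label{eq:lower}
\E f_\theta\ge\E D(Z)-\delta_+\ge\delta_0\err(\theta)-\delta_+ .
\end{equation}

Now fix $w$, take $\theta=\tau w$ and let $\tau\to\infty$. The expression \eqref{eq:cond} tends to $0$ where $\ip{YX}{w}>0$, and to $1-2\eta$ where $\ip{YX}{w}<0$. Where $\ip{YX}{w}=0$, it equals $1-\eta-2^{-\beta}\le(1-2\eta)/2$. By bounded convergence, and taking the infimum over $w$, we get $\inf_\theta\E f_\theta\le(1-2p)\nu$ for symmetric noise and $\inf_\theta\E f_\theta\le\nu$ for Massart noise.

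A $\xi$-optimal $\theta$ has $\E f_\theta$ within $\beta\xi\le\xi$ of this infimum. So \eqref{eq:lower} bounds $\delta_0\err(\theta)$ by $\delta_++(1-2p)\nu+\xi$ and by $\delta_++\nu+\xi$, respectively. Finally, $\err(\theta)=1-\err(-\theta)\le1-\nu$ for every $\theta$.

\paragraph{(b)}
We modify the construction of Appendix~\ref{app:main} by placing some anchors directly opposite the victims. Padding with zero coordinates, we may take $d=2$. Since $\lambda<\mathcal E$, we have $1-\lambda-\nu>0$ and
\[
L:=\min\big\{(1-\lambda)\delta_++\lambda\delta_0,\ \delta_++(1-2p)\nu\big\}>\lambda\delta_0 .
\]
Fix $n\ge2$ with $(1-1/n)^2L>\lambda\delta_0$. Let $P_\varepsilon$ give label $+1$ to the following points, for $i,j\in[n]$:
\begin{itemize}
\item the free anchors $(i,1)$, each of mass $(1-\lambda-\nu)/n$;
\item the contested anchors $(-i,1)$, each of mass $\nu/n$;
\item the victims $-\varepsilon^j(-i,1)$, each of mass $\lambda/n^2$.
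\end{itemize}
Let \emph{group} $i$ consist of the contested anchor $(-i,1)$ and the $n$ victims opposite to it. Since $\lambda>\nu$, each group contributes at least $\nu/n$ to the error of any $\theta$. The vector $(1,0)$ errs only on the contested anchors. Hence $\nu(P_\varepsilon)=\nu$, and $P_\varepsilon$ is separable if $\nu=0$.

Write $G(\theta):=\E D(\ip{YX}{\theta})$ under $P_\varepsilon$. Take any sequence $\varepsilon\to0$ and any optima $\theta^\varepsilon$. Comparison with $(0,z^*)$ gives $\limsup G(\theta^\varepsilon)\le\lambda\delta_0$.

Suppose that $\theta^\varepsilon$ is unbounded. Pass to a subsequence along which $\|\theta^\varepsilon\|\to\infty$ and the margins of all listed points converge in $[-\infty,\infty]$. At most one of the $2n$ anchors has a finite limit. So the free anchors contribute at least $(1-1/n)(1-\lambda-\nu)\delta_+$ to $G$ in the limit, and at least $n-1$ groups fall into one of two cases.
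\begin{itemize}
\item The margin of the contested anchor tends to $+\infty$. Then all its victims have negative margins, and the group contributes at least $(\nu\delta_++\lambda\delta_0)/n$ in the limit.
\item It tends to $-\infty$. Then at least $n-1$ of its victims have limiting margin $0$ or $+\infty$, and the group contributes at least $\big(\nu\delta_-+(1-1/n)\lambda\min\{\delta_0,\delta_+\}\big)/n$ in the limit.
\end{itemize}
Using $\delta_->\delta_+$, we obtain
\begin{align*}
\liminf G(\theta^\varepsilon)&\ge(1-1/n)^2\Big[(1-\lambda-\nu)\delta_++\min\{\nu\delta_++\lambda\delta_0,\ \nu\delta_-+\lambda\delta_+\}\Big]\\
&=(1-1/n)^2L>\lambda\delta_0,
\end{align*}
a contradiction.

So $\theta^\varepsilon$ is bounded, and the victims contribute $\lambda\delta_0+o(1)$. Every limit point must then give the free anchors margin $z^*$, and hence $\theta^\varepsilon\to(0,z^*)$. Thus for small $\varepsilon$, every optimum gives all $2n$ anchors positive margins. The victims are negative multiples of anchors, so they all have negative margins, and the error is exactly $\lambda$. \qed

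\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

Let $\lambda:=\rho/5$. Put mass $(1-\lambda)/2$ on each of $(1,0)$ and $(0,1)$, and mass $\lambda$ on $(1/4,-1/2)$, all with label $+1$. The unit vector $(4,1)/\sqrt{17}$ has margin $1/(2\sqrt{17})>1/9$. By \eqref{eq:asym}, the expected cost of $(z^*,z^*)$ is at most $\lambda\delta_-=(2/5+o(1))\delta_+$ as $\alpha\to\infty$.

If $\theta$ gives the third point a nonnegative margin, then $\theta_1\ge2\theta_2$. So either $\theta_1\ge4z^*/3$ or $\theta_2\le2z^*/3$, and the expected cost of $\theta$ is at least
\[
\tfrac{1-\lambda}{2}\,\delta_+\min\{g_\alpha(z^*/3),\,g_\alpha(-z^*/3)\}.
\]
By Lemma~\ref{lem:profile}, $g_\alpha(z^*/3)\to1$, and $g_\alpha(-z^*/3)\ge g_\alpha(-2)>1$ for large $\alpha$. The cost is therefore at least $(1/2-o(1))\delta_+$, and $\theta$ is not an optimum. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

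We show that the fluctuations of the functions $f_\theta^\pm$ in \eqref{eq:f} are controlled by the expected cost, uniformly in $\alpha$. Below, $C$ denotes absolute constants and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change from line to line.

\begin{lemma}\label{lem:moment}
For all $\alpha>1$ and $z\in\R$, we have $\sigma(-z)^{3\beta/2}\le C_p\,(D(z)+\delta_+)$.
\end{lemma}
\begin{proof}
By \eqref{eq:asym}, there is $\alpha_1\ge6$ such that $z^*\ge20$ and $\delta_+\ge e^{-9z^*/8}$ whenever $\alpha\ge\alpha_1$. For $\alpha\le\alpha_1$, $\delta_+$ is at least its value at $\alpha_1$, and the claim is immediate. Let $\alpha>\alpha_1$, so that $3\beta/2\ge5/4$.

If $z\ge0.9z^*$, then $\sigma(-z)^{3\beta/2}\le e^{-5z/4}\le e^{-9z^*/8}\le\delta_+$. If $0\le z\le0.9z^*$, then every $u\in[z,z+1]$ satisfies $u\le0.95z^*$, and \eqref{eq:Dprime} gives
\[
-D'(u)\ge\tfrac56\cdot\tfrac12\cdot\tfrac12\cdot e^{-1}\sigma(-z)\,(1-N^{-1/20}).
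\]
Hence $D(z)\ge D(z)-D(z+1)\ge c_p\,\sigma(-z)\ge c_p\,\sigma(-z)^{3\beta/2}$. If $z<0$, then $D(z)\ge D(0)\ge c_p/2$ by the previous case.
\end{proof}

We use the Vapnik--Chervonenkis relative deviation inequality \citep[Theorem~5.1, combined with Sauer's lemma]{BBL05}. For a class of events of VC dimension at most $V$, where $V\ge1$ and $n\ge2$, with probability at least $1-\zeta$ every event $A$ in the class satisfies
\[
|\Prob(A)-\Prob_n(A)|\le C\big(\sqrt{\Prob(A)\,r'}+r'\big),\qquad r':=\frac{V\ln n+\ln(1/\zeta)}{n}.
\]
Here $\Prob_n$ is the empirical measure, and we write $\E_n$ for its expectation.

For $0<\tau<1$, the event $\{f_\theta^+>\tau\}$ has the form $\{B=0,\ \ip{YX}{\theta}<c\}$ for some $c\in\R$. The event $\{f_\theta^->\tau\}$ has the same form with $B=1$. Each of these two classes has VC dimension at most $d+1$. Apply the inequality to both with $\zeta/2$, and integrate over $\tau$. With probability at least $1-\zeta$, for all $\theta$ and both $f\in\{f_\theta^+,f_\theta^-\}$,
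\[
|\E f-\E_nf|\le C\Big(\sqrt r\int_0^1\sqrt{\Prob[f>\tau]}\,d\tau+r\Big)\le C\Big(\sqrt{r\,\E f^{3/2}}+r\Big).
\]
The last step is the Cauchy--Schwarz inequality, with $\int_0^1\tau^{-1/2}d\tau=2$ and $\int_0^1\tau^{1/2}\Prob[f>\tau]\,d\tau=\frac23\E f^{3/2}$.

Let $\Lambda:=\E D(\ip{YX}{\hat\theta})$, where the expectation is over a fresh example. Since $1-\sigma(z)^\beta\le\sigma(-z)\le\sigma(-z)^\beta$, both functions $f_\theta^\pm$ are at most $\sigma(-Z)^\beta$. So Lemma~\ref{lem:moment} gives $\E(f_{\hat\theta}^\pm)^{3/2}\le C_p(\Lambda+\delta_+)$.

If $w$ separates $P$, then almost surely $\E_nf_{\tau w}\to0$ as $\tau\to\infty$. Near-optimality of $\hat\theta$ thus gives $\E_nf_{\hat\theta}\le1/n\le2r$. Together with \eqref{eq:lower}, these bounds yield
\[
\Lambda-\delta_+\le\E f_{\hat\theta}\le C_p\Big(\sqrt{(\Lambda+\delta_+)\,r}+r\Big).
\]
If $\Lambda>\delta_+$, bound the square root by $\sqrt{(\Lambda-\delta_+)r}+\sqrt{2\delta_+r}$, and absorb the first term on the left by the arithmetic-geometric mean inequality. In all cases,
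\[
\Lambda\le\delta_++C_p\big(\sqrt{\delta_+r}+r\big).
\]
On $[\alpha_0,\infty)$, $\delta_0$ is continuous and positive with a positive limit, so $c_p\le\delta_0\le1$. Dividing by $\delta_0$ and using $\err(\hat\theta)\le\Lambda/\delta_0$ completes the proof. \qed

\end{appendices}
\end{document}
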